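# The Limits of Exact Inference in Qualitative Probabilistic Networks with Hidden Ordinal Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A qualitative probabilistic network constrains a distribution by signs alone. Its *influences* say that one variable raises or lowers another, and its *synergies* say how influences interact. We ask whether the conclusions of such a network can be computed when decisions and observations are finite-valued but hidden ordinal variables may have any number of levels. A conclusion is a linear inequality among the probabilities of observations under the possible decisions.

With influences alone they can. With synergies the problem is undecidable, even for one fixed network whose decisions and observations are binary and whose asserted signs are all positive. Hence no effective calculus is both sound and complete. It is also undecidable whether a given plan in a finite list is strictly best in some model of a given network.

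We then classify the relationships defined by finitely many rational, scale-free linear comparisons of tail probabilities. When such a relationship may be asserted on arbitrary tuples of contexts, alongside context-specific influences, inference is decidable if and only if the relationship is a conjunction of stochastic dominance statements. In every case, sharp bounds can still be approximated to any precision.

## 1. Introduction

Wellman [19] introduced qualitative probabilistic networks (QPNs) so that a planner could discard bad plans without knowing any probabilities. A QPN stands for all numeric models that agree with its signs, and a conclusion is warranted when it holds in each of them. Wellman gave graph transformations for deriving conclusions and dominance tests for plans [18]. He also suggested defining a tradeoff as a choice that a QPN leaves unresolved. This raises a basic question. Can a stronger procedure find *all* the warranted conclusions, so that whatever remains is a real tradeoff?

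The answer turns on the fact that a modeler need not say how many values a variable has. In Wellman's digitalis example, dosage and calcium act synergistically on cardiac automaticity, a quantity that is given only an ordering. If all domains were finite and known, inference would be a decidable problem of real algebra. An unknown domain is also harmless for an unconstrained hidden variable, since boundedly many values reproduce any distribution of finite-valued observations [13]. We show that this remains true under influences, but that under synergies hidden variables can encode integer arithmetic.

### 1.1. Motivation

The results bear on three aims of qualitative reasoning.

(1) *Complete inference.* Some warranted comparisons of likelihood, and some dominance relations among plans, escape every sound and effective calculus. This happens within Wellman's original definitions.

(2) *Richer qualitative languages.* A natural way to resolve more tradeoffs is to add statements such as diminishing returns, or one effect being stronger than another. We determine exactly which scale-free linear statements can be added while keeping inference decidable. They are the ones that add nothing to context-specific influences.

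(3) *Bounds in models with hidden variables.* Exact methods for causal bounds rest on a reduction to finitely many hidden states [4]. We show that a standard shape restriction on a hidden mediator can rule out any such reduction.

### 1.2. Preview of the paper

Section 2 defines models and claims and presents a small example. Section 3 treats influences. Section 4 proves that synergies make inference and plan pruning undecidable. Section 5 gives the classification, and Section 6 shows that approximation remains possible. Related work is discussed in Section 7. The proofs are collected in Appendix A.

## 2. Networks, Models and Claims

### 2.1. Network models

A *network* is a finite directed acyclic graph together with a finite set of qualitative relationships. Each variable is either *specified*, with a given finite ordered domain, or *open*. Decision variables are specified and have no predecessors. All other variables are chance variables.

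A *context* for a chance variable $c$ is an assignment $x$ to its predecessors. Write

$$T_c(t\mid x)=\Pr(c\ge t\mid x)$$

for the tail probability. Each link is labeled $+$, $-$ or $?$. Following [19], the positive influence $S^+(a,c)$ says that $T_c(t\mid x)$ is nondecreasing in $a$, for every $t$ and all values of the other predecessors. The negative influence $S^-$ says that it is nonincreasing, and $?$ imposes nothing. The positive synergy $Y^+(\{a,b\},c)$ says that

$$T_c(t\mid a_1b_1x)-T_c(t\mid a_0b_1x)\ \ge\ T_c(t\mid a_1b_0x)-T_c(t\mid a_0b_0x) \tag{1}$$

for all $t$, all $a_1\ge a_0$ and $b_1\ge b_0$, and all values $x$ of the other predecessors. We call these relationships *on* $c$.

**Definition 2.1** (*Model*). A model gives each open variable a nonempty compact set of reals as its domain. It gives each chance variable a Borel conditional distribution satisfying the relationships on that variable. The model is *finite* if all domains are finite.

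We will see in Section 6 that the same conclusions hold whether open variables range over an interval or over finite sets of unknown size.

### 2.2. Claims

Let $d$ range over assignments to the decision variables, and $o$ over assignments to the specified chance variables. Open variables are hidden.

**Definition 2.2** (*Tables and claims*). The *table* of a model is the finite array $P(o\mid d)$. A *claim* is an inequality

$$\sum_{d,o}w(d,o)\,P(o\mid d)\ge 0$$

with rational weights. A network *entails* a claim if the claim holds in every model.

For example, a claim can say that a decision makes an event more likely, or that two decisions reinforce each other.

Claims can include constants, since $\sum_oP(o\mid d)=1$. They can also include certain products. Suppose that several events concern disjoint groups of variables, and that no variable belongs to or is an ancestor of two groups. The product of their probabilities, each under its own decisions, is then the probability of their conjunction under the combined decisions. Such a product is linear in the table.

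### 2.3. Example: Two potentiated drugs

A drug $a$ raises a physiological quantity $c$, and a cofactor $b$ raises $c$ and potentiates the drug. A test $r$ responds positively to $c$. A second drug acts in the same way through $c'$. Both quantities raise the risk of a complication $k$.

```
   a     b         a'    b'
    \   /           \   /
      c               c'
     / \             / \
    r   +---> k <---+   r'
```

*Fig. 1. The network $H$. All links are positive and point toward $r$, $k$ and $r'$. The synergies are $Y^+(\{a,b\},c)$ and $Y^+(\{a',b'\},c')$.*

The decisions $a,b,a',b'$ and the observations $r,r',k$ take values in $\{0,1\}$. The variables $c,c'$ are open. Define

$$\varepsilon=1-\Pr(r=1\mid a=0,b=1)+\Pr(r=1\mid a=1,b=0),$$

and define $\varepsilon'$ likewise. The interaction of the two drugs in the absence of cofactors is

$$A=\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}\Pr(k=1\mid a,a',\,b=b'=0).$$

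We return to these quantities in Section 4.

## 3. Qualitative Influences

### 3.1. Linear relationships

Influences and synergies have a common form. Each applies a fixed linear comparison to the tail probabilities at every threshold.

**Definition 3.1** (*Linear relationship*). A linear relationship is a cone $K\subseteq\mathbb R^m$ defined by finitely many inequalities $\sum_i\lambda_ig_i\ge0$, each with rational coefficients summing to zero. A *$K$-assertion* on $c$ names $m$ assignments $x_1,\dots,x_m$ to the specified predecessors of $c$, with repetitions allowed. It says that

$$\big(T_c(t\mid x_1y),\dots,T_c(t\mid x_my)\big)\in K$$

for every $t$ and every assignment $y$ to the open predecessors.

Equivalently, the vector of expectations of $\phi(c)$ lies in $K$ for every bounded nondecreasing $\phi$. The assertion therefore depends only on the ordering of the values of $c$. It is scale-free because $K$ is unchanged by positive scaling and by adding constants.

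An *order assertion* is the case $K=\{g:g_1\le g_2\}$. It states first-order stochastic dominance between two contexts, and is a form of the conditional influence in [18].

**Definition 3.2** (*Order cone*). A linear relationship is an order cone if it can be defined by inequalities of the form $g_i\le g_j$.

### 3.2. Finite models

**Theorem 3.1.** *Suppose that every relationship on an open variable is an influence or an order assertion. Specified variables may also carry synergies and $K$-assertions. Then one can compute a bound $B$ such that every table comes from a model whose open variables have at most $B$ values. The set of tables is semialgebraic, and entailment is decidable.*

This combines two known devices, the quantile representation of monotone effects [17] and the cardinality argument of Rosset, Gisin and Wolfe [13]. It supplies the decidable side of the classification.

## 4. Qualitative Synergy

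### 4.1. Integers from signs

The *random rounding* of $x>0$ is $\lfloor x+W\rfloor$, where $W$ is uniform on $[0,1)$. Its mean is $x$.

**Lemma 4.1.** *In every model of $H$ with $\varepsilon,\varepsilon'>0$,*

$$A\le\varepsilon\varepsilon'\;\mathrm E\min(N,N'), \tag{2}$$

*where $N,N'$ are independent random roundings of $1/\varepsilon$ and $1/\varepsilon'$. If $\varepsilon\varepsilon'=0$, then $A=0$. For every positive integer $n$, some finite model has $\varepsilon=\varepsilon'=A=1/n$.*

Put $D=\varepsilon+\varepsilon'-2A$. Inequality (2) can be written as

$$D\ge\varepsilon\varepsilon'\,\mathrm E|N-N'|. \tag{3}$$

Independent variables can be almost surely equal only if they are constant. Thus $\varepsilon$, $\varepsilon'$ and $A$ can share a positive value exactly when that value is one of $1,\frac12,\frac13,\dots$. For instance, $\varepsilon=\varepsilon'=0.4$ forces $A\le0.36$. The tables of this nine-variable network therefore do not form a semialgebraic set.

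The reason is as follows. The test bounds the effect of the drug in the presence of the cofactor. Synergy transfers this bound to its effect without the cofactor, at every threshold at once. The drug can then move probability only in installments of size $\varepsilon$, and the interaction of two drugs reveals whether the installments come out even.

### 4.2. Undecidability

Let $\mathcal M$ be the closed convex cone generated by the vectors $(1,n,n^2)$ for $n=0,1,2,\dots$. Associate with a model of $H$ the vector

$$\mu=(\mu_0,\mu_1,\mu_2)=\Big(\varepsilon\varepsilon'+D,\ \frac{\varepsilon+\varepsilon'}2,\ 1+D\Big).$$

By Section 2.2, each coordinate is linear in the table.

**Lemma 4.2.** *Every model of $H$ has $\mu\in\mathcal M$. For every positive integer $n$, some finite model has $\mu=n^{-2}(1,n,n^2)$.*

A copy of $H$ can therefore stand for an integer unknown, and disjoint copies let us multiply unknowns.

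**Theorem 4.3.** *There is a fixed network $H^*$, a disjoint union of finitely many copies of $H$, for which it is undecidable whether a given claim is entailed. The entailed claims are not recursively enumerable.*

So no calculus with mechanically checkable proofs is both sound and complete for $H^*$. Also, no computable function of a claim bounds the number of hidden levels needed to refute it.

### 4.3. Decision making

To pass from claims to plans, add a final binary decision $e$, taken after $o$ is observed. Let utility depend only on $e$ and be nondecreasing in it. A *pure plan* chooses the decisions as functions of what has been observed.

**Theorem 4.4.** *Each of the following is undecidable for networks with open variables, influences and synergies.*

(1) *Given two uniform lotteries over finite lists of pure plans for $H^*$, does the first have at least the expected utility of the second in every model?*

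(2) *Given a network and a finite list of pure plans, is the first plan strictly better than all the others in some model? Here some chance variables may be observed before acting.*

(3) *Given a hybrid network, in which some specified variables have rational probability tables, is the net influence of a binary decision on a binary outcome nonnegative in every model?*

The first two are forms of the mixed-strategy and $k$-way dominance tests proposed in [18]. The input to the second contains no probabilities or utilities. The third is the basic sign query for the hybrid representations envisaged in [19, Section 9.2].

## 5. The Necessity of Stochastic Dominance

One might hope that a different linear relationship would express interactions without this cost. A *$K$-network* is a network whose relationships are link labels, order assertions and $K$-assertions. The next lemma shows that every $K$ other than an order cone can impose a ratio bound on tails.

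**Lemma 5.1.** *Suppose that $K$ is not an order cone. After replacing $K$ by $-K$ if necessary, there are a rational $\theta\in(0,1)$, a number $\tau>0$ and a $K$-network $a\to c$ with the following properties. The variable $c$ is open, and the decision $a$ has two distinguished values $0$ and $1$.*

(i) *Every model satisfies $\theta\,T_c(t\mid1)\le T_c(t\mid0)\le T_c(t\mid1)$ for all $t$.*

(ii) *Any two distributions on a finite set that satisfy (i), and have $T_c(t\mid0)\le\tau$ for all $t$ above the least point, extend to a model.*

A ratio bound moves probability in geometrically decreasing installments. These can serve as the digit positions of a number.

**Theorem 5.2.** *For every linear relationship $K$, the following are equivalent.*

(1) *$K$ is an order cone.*

(2) *From each $K$-network one can compute a bound on domain sizes that suffices for all its tables.*

(3) *The tables of each $K$-network form a semialgebraic set.*

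(4) *It is decidable whether a given $K$-network entails a given claim.*

An order cone contains the indicator of every upper level set of each of its vectors. This test shows that none of the following is an order cone, so each leads to undecidability:

- positive, negative or zero synergy;
- diminishing returns, $g_2-g_1\ge g_3-g_2$;
- comparison of strengths, $g_2-g_1\ge\lambda(g_4-g_3)$, for any fixed rational $\lambda>0$.

Theorem 5.2 lets assertions name arbitrary tuples of contexts and treats the network as part of the input. Theorem 4.3 needs neither freedom.

## 6. Approximate Inference

**Theorem 6.1.** *Given a network with influences, synergies and $K$-assertions, and a rational $\eta>0$, one can compute a bound $B$ with the following property. Every table is entrywise within $\eta$ of the table of a model whose open variables have at most $B$ values.*

The sharp upper and lower bounds on any rational linear function of the table can therefore be computed to any precision. What cannot be decided is whether such a bound is nonnegative.

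Theorem 6.1 also shows that every refutable claim has a finite counterexample. Refutable claims can thus be enumerated, and the reduction for Theorem 4.3 makes entailment $\Pi^0_1$-complete. A finite model can be carried on $[0,1]$ by extending the successors' distributions as step functions. Hence finite and interval domains give the same entailed claims.

## 7. Related Work

### 7.1. Qualitative probabilistic networks

Druzdzel and Henrion [3] replaced Wellman's transformations by efficient sign propagation. Carter [1] showed that the reversal of influences used in both methods fails for nonbinary variables. Our arguments use only the definitions and are unaffected.

Parsons [9] and Renooij and van der Gaag [11] refine signs with information about strength. De Campos and Cozman [2] study the complexity of hybrid networks with given finite domains, where entailment is decidable. Condition (1) is also known as stochastic supermodularity [16].

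### 7.2. Hidden variables

Rosset, Gisin and Wolfe [13] bound the cardinality of unconstrained hidden variables and deduce that the observable distributions form a semialgebraic set. Duarte et al. [4] reduce causal bounding problems with discrete observations to polynomial programs. Theorem 5.2 determines which linear relationships on hidden variables preserve this kind of reduction.

### 7.3. Undecidability

Say and Akın [14] proved that sound and complete qualitative *simulation* is impossible; see also [20]. Their language has exact addition and multiplication constraints, while $H^*$ contains only signs.

Li proved undecidability for conditional independence implication [6], even when the premises come from two Bayesian networks [7]. Those statements refer directly to variables of unbounded cardinality. Our claims concern a finite table generated by a single network.

The idea of finding integers among the extreme points of a convex set, and then reducing Hilbert's tenth problem to linear inequalities, comes from the work of Hatami and Norine on graph densities [5]. The contributions here are the constructions that obtain such sets from qualitative relationships, and the resulting classification.

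## 8. Conclusion

### 8.1. Summary

For linear claims about networks with hidden ordinal variables of unbounded size:

- Influences admit bounded models and an exact decision procedure.
- Positive synergies make entailment undecidable in a fixed network. Dominance among plans is undecidable as well.
- Among linear relationships asserted on arbitrary contexts, exactly the order cones preserve decidability.
- Sharp bounds remain approximable in all of these cases.

### 8.2. Discussion

If a tradeoff is a choice that the signs leave open, then no planner can recognize all tradeoffs. A planner can regain exactness by fixing the domain of each variable that carries a synergy. Alternatively, it can accept a numerical tolerance.

The undecidable claims combine probabilities under many decision settings. We have not shown that the sign of a single influence in a purely qualitative network is undecidable, and we have not minimized the size of $H^*$. Theorem 5.2 does not cover nonlinear relationships, such as monotone likelihood ratios, or absolute bounds on strength. Their classification is left open.

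## Appendix A. Proofs

We use four known results.

- **Carathéodory's theorem** (see [13, Appendix A]). The mean of a bounded random vector in $\mathbb R^n$ is a convex combination of at most $n+1$ of its values. These may be chosen outside any given null event.
- **Tarski's theorem** [15]. The first-order theory of the ordered real field is decidable, and its definable sets are semialgebraic.
- **The Davis–Putnam–Robinson–Matiyasevich theorem** [8]. For each recursively enumerable set $S$ of positive integers, there is an integer polynomial $f$ such that $s\in S$ iff $f(s,z)=0$ has a solution $z$ in positive integers.
- **Hilbert's tenth problem over $\mathbb Z[1/p]$.** For each positive integer $p$, it is undecidable whether a given integer polynomial has a zero with coordinates in $\mathbb Z[1/p]$. This follows from [8] and the methods of Robinson [12]; see [10, Section 1].

For $u\in(0,1]$, let $Q(u\mid x)$ be the largest $t$ in the domain of $c$ with $T_c(t\mid x)\ge u$. For $t$ in the domain,

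$$Q(u\mid x)\ge t\iff T_c(t\mid x)\ge u. \tag{A.1}$$

Thus $Q$ is nonincreasing in $u$, and $Q(U\mid x)$ has the conditional distribution of $c$ when $U$ is uniform. Ordered tails give ordered quantiles.

### Proof of Theorem 3.1

Let the table have $n$ entries, and process the open variables in topological order. When we reach $c$, it has a bounded finite number $L$ of contexts.

For fixed $u$, the deterministic rule $c=Q(u\mid x)$ satisfies all influences and order assertions on $c$, by (A.1). Let $P_u$ be the table obtained with this rule. The original table is $\int_0^1P_u\,du$, so it is a convex combination of at most $n+1$ of the $P_u$.

Replace the conditional distribution of $c$ by the corresponding mixture of rules. The table and the relationships on $c$ are preserved, and $c$ now takes at most $(n+1)L$ values. Restrict its domain to those values. Relationships on successors are universally quantified over the values of $c$, so they survive.

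Finite domains can be relabeled as initial segments of the integers. For each of the finitely many choices of sizes, the relationships are linear inequalities in the conditional probabilities, and the table is polynomial in them. Tarski's theorem gives the remaining statements. $\square$

### Proof of Lemma 4.1

Write $T_{ab}(t)=T_c(t\mid a,b)$ and $g(t)=T_{10}(t)-T_{00}(t)\ge0$. Clearly $g\le T_{10}$. Synergy gives $g\le T_{11}-T_{01}\le1-T_{01}$.

The function $\phi(t)=\Pr(r=1\mid c=t)$ is nondecreasing. So for every $t$ in the domain,

$$\varepsilon\ \ge\ (1-\phi(t))(1-T_{01}(t))+\phi(t)T_{10}(t)\ \ge\ g(t).$$

If $\varepsilon=0$, then $a$ has no effect on $c$ when $b=0$, and $A=0$. The same holds if $\varepsilon'=0$. Assume now that both are positive.

Let $Q_a(u)=Q(u\mid a,b=0)$. From $0\le g\le\varepsilon$ and (A.1),

$$Q_1(u+\varepsilon)\le Q_0(u)\le Q_1(u) \tag{A.2}$$

wherever the terms are defined. The quantiles $Q'_{a'}$ of $c'$ satisfy the same inequalities with $\varepsilon'$.

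The function $\Pr(k=1\mid c,c')$ is an average of indicators of its upper level sets. Since $A$ is linear in this function, we may replace it by a nondecreasing $\{0,1\}$-valued function $\chi$. Then $A=\iint\Delta(u,u')\,du\,du'$, where

$$\Delta(u,u')=\sum_{a,a'}(-1)^{a+a'}\chi\big(Q_a(u),Q'_{a'}(u')\big).$$

By monotonicity $\Delta\le1$. Equality requires $\chi$ to be $1$ at the corner $a=a'=1$ and $0$ at the other three corners.

Take $V$ uniform on $(0,\varepsilon]$, and form the grid of points $V,V+\varepsilon,\dots$ that lie in $(0,1]$. Its size $N$ is a random rounding of $1/\varepsilon$. Form an independent grid of size $N'$ using $\varepsilon'$. Summing over the two grids gives

$$A=\varepsilon\varepsilon'\,\mathrm E\sum_{u,u'}\Delta(u,u').$$

Suppose that $\Delta(u,u')=1$ and that $\tilde u<u$ is another grid point. By (A.2), $Q_0(\tilde u)\ge Q_1(u)$. Hence $\chi(Q_0(\tilde u),Q'_1(u'))=1$, and so $\Delta(\tilde u,u')\le0$. Each column of the array $\Delta$ therefore has at most one positive entry. The same holds for each row, so the sum is at most $\min(N,N')$. This proves (2).

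For the last statement, give $c$ the domain $\{0,\dots,2n\}$ and the following distributions.

- When $b=0$, let $c=2J+a$, with $J$ uniform on $\{0,\dots,n-1\}$.
- When $(a,b)=(0,1)$, let $c=0$ with probability $1/n$, and $c=2n$ otherwise.
- When $(a,b)=(1,1)$, let $c=2n$.

For $0<t\le2n$ we have $T_{11}=1$, $T_{01}=1-1/n\ge T_{00}$, and $T_{10}-T_{00}\in\{0,1/n\}$. Both influences and the synergy hold. Let $r$ indicate $c=2n$, which gives $\varepsilon=1/n$.

Define the primed variables likewise, and let $k$ indicate $c+c'\ge2n$. Given $J$ and $J'$, the alternating sum of $k$ over $a,a'$ is $1$ if $J+J'=n-1$ and $0$ otherwise. Hence $A=1/n$. $\square$

### Proof of Lemma 4.2

The second statement follows from Lemma 4.1. For the first, note that $(0,0,1)=\lim n^{-2}(1,n,n^2)$ belongs to $\mathcal M$. If $\varepsilon=0$, then $A=0$ and

$$\mu=\tfrac{\varepsilon'}2\big[(1,0,0)+(1,1,1)\big]+\big(1+\tfrac{\varepsilon'}2\big)(0,0,1)\in\mathcal M.$$

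The case $\varepsilon'=0$ is symmetric.

Otherwise $\mu_0>0$ by (3). Put $h=\lfloor\mu_1/\mu_0\rfloor$. Some nonnegative combination of $(1,h,h^2)$ and $(1,h+1,(h+1)^2)$ has first two coordinates $\mu_0,\mu_1$. Its third coordinate is $(2h+1)\mu_1-h(h+1)\mu_0$. It suffices to show that $\mu_2$ is at least this large.

By independence and the values of $\mathrm EN$ and $\mathrm EN'$,

$$\mu_2-(2h+1)\mu_1+h(h+1)\mu_0=\varepsilon\varepsilon'\,\mathrm E Z+(h^2+h+1)D,$$

where $Z=(N-h-\tfrac12)(N'-h-\tfrac12)-\tfrac14$. If $N$ and $N'$ lie on the same side of $h+\frac12$, then $Z\ge0$. Otherwise, say $0\le N\le h<N'$, and

$$-Z\le(h+\tfrac12)(N'-N-\tfrac12)+\tfrac14\le(h+\tfrac12)|N-N'|.$$

Thus (3) gives $\varepsilon\varepsilon'\,\mathrm EZ\ge-(h+\frac12)D$. Since $D\ge0$, the required inequality follows. $\square$

### Proof of Theorem 4.3

Fix a complete recursively enumerable set $S$ and a polynomial $f(s,z)$ representing it. Rewrite $f=0$ as an equality of two nonzero polynomials with nonnegative coefficients.

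Introduce an unknown for each intermediate value in evaluating the two sides. This gives a system of equations of the forms

$$x=1,\qquad x=s,\qquad x=x',\qquad x=x'+x'',\qquad x=x'x''.$$

By using copies, we can make the unknowns within each equation distinct. For each unknown $x$ so far, add a new unknown $x^*$ and the equation $2x=x^*+1$. Every solution in nonnegative integers is now positive, and a solution exists iff $s\in S$. The number $n$ of unknowns does not depend on $s$.

Let $F_s$ be the sum of the squared differences between the two sides of the equations, minus $1$. It has degree at most two in each unknown, so

$$F_s=\sum_{e\in\{0,1,2\}^n}\lambda_e\,x_1^{e_1}\cdots x_n^{e_n}.$$

Let $H^*$ consist of $n$ copies of $H$, with vectors $\mu^{(1)},\dots,\mu^{(n)}$. By Section 2.2, the following is a claim:

$$\sum_e\lambda_e\,\mu^{(1)}_{e_1}\cdots\mu^{(n)}_{e_n}\ge0. \tag{A.3}$$

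If $s\notin S$, then $F_s\ge0$ on all nonnegative integer points. The multilinear form in (A.3) is then nonnegative on all tuples of generators of $\mathcal M$. By multilinearity and continuity it is nonnegative on $\mathcal M^n$, so Lemma 4.2 shows that the claim is entailed.

If $s\in S$, take a positive solution $x$ and the corresponding finite models from Lemma 4.2. The left side of (A.3) equals $-\prod_ix_i^{-2}<0$.

Thus (A.3) is entailed iff $s\notin S$. $\square$

### Proof of Theorem 4.4

Clear denominators, repeat terms and pad with empty events. Any claim about $H^*$ then takes the form

$$\sum_{i=1}^k\Pr(E_i\mid d_i)\ \ge\ \sum_{i=1}^k\Pr(F_i\mid d'_i). \tag{A.4}$$

Let $(d,E)$ be the plan that chooses $d$ and then sets $e=1$ iff $E$ occurs. Its expected utility is $u_0+(u_1-u_0)\Pr(E\mid d)$, where $u_1\ge u_0$ are the two utilities.

(1) The uniform lottery over the plans $(d_i,E_i)$ dominates that over the plans $(d'_i,F_i)$ iff (A.4) is entailed.

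(2) Add two unconstrained chance roots, observed before acting: $z\in\{1,\dots,k\}\times\{+,-\}$ and $z'\in\{0,1\}$. Write $\lambda_i^\pm=\Pr(z=(i,\pm))$. List the following plans, with a fixed arbitrary $d$ wherever none is named.

- When $z'=0$, plan $\pi_0$ follows $(d'_i,F_i)$ at $z=(i,+)$ and sets $e=0$ at $z=(i,-)$. When $z'=1$, it sets $e=1$ iff the sign of $z$ is negative.
- When $z'=0$, plan $\pi_1$ follows $(d_i,E_i)$ at $z=(i,-)$ and sets $e=0$ at $z=(i,+)$. When $z'=1$, it agrees with $\pi_0$.
- For each $i,j$, plan $\pi_{ij}$ agrees with $\pi_0$, except that it reverses $e$ when $z'=1$ and $z\in\{(i,+),(j,-)\}$.

Plan $\pi_0$ is strictly best iff $u_1>u_0$, both values of $z'$ have positive probability, every $\lambda_i^+$ is less than every $\lambda_j^-$, and

$$\sum_i\lambda_i^+\Pr(F_i\mid d'_i)>\sum_i\lambda_i^-\Pr(E_i\mid d_i).$$

These conditions contradict (A.4), as is seen by comparing all the weights with $\min_j\lambda_j^->0$. Conversely, if (A.4) fails in some model, they can be met with weights sufficiently close to $1/(2k)$.

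(3) Add a binary decision $b^*$ and a root $z$ uniform on $\{1,\dots,k\}$. Use deterministic tables to set the former decisions to $d_z$ when $b^*=1$, and to $d'_z$ when $b^*=0$. Let the outcome indicate $E_z$ in the first case and $F_z$ in the second. The net influence of $b^*$ is nonnegative exactly when (A.4) holds. $\square$

### Proof of Lemma 5.1

Call $g\in K$ *good* if $K$ contains the indicator of each of its upper level sets.

Suppose first that every vector is good. The sets whose indicators lie in $K$ include the empty and full sets. They are closed under unions and intersections, since these are level sets of a sum of two indicators. They are therefore the upper sets of a preorder on $\{1,\dots,m\}$. Any vector is a constant plus a nonnegative combination of its level indicators. Hence $K$ consists exactly of the vectors monotone in that preorder, contrary to hypothesis.

So choose a vector $g\in K$ that is not good and has as few distinct values as possible. Let these be $v_0<\dots<v_r$, with $g_i=v_{\sigma(i)}$. Vectors with at most two values are good, so $r\ge2$. For some $j\ge1$, the indicator of $\{\sigma\ge j\}$ is not in $K$. If $j=1$, replacing $K,g$ by $-K,-g$ turns $j$ into $r$. We may thus assume $j\ge2$.

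Consider the rational polyhedral cone

$$K'=\{h:\ 0=h_0\le h_1\le\dots\le h_r,\ \ (h_{\sigma(1)},\dots,h_{\sigma(m)})\in K\}.$$

If $h\in K'$ has $h_{j-1}=0$, the associated vector of $K$ has fewer values than $g$ and is good. It follows that $h_j=0$, since otherwise $\{\sigma\ge j\}$ would be one of its level sets.

Take finitely many rational generators of $K'$. Let $\rho$ be the largest ratio $h_j/h_{j-1}$ among those with $h_{j-1}>0$. Then $h_j\le\rho h_{j-1}$ throughout $K'$. Equality holds for some $h^*\in K'$ with $h^*_{j-1}=1$. Since $(v_i-v_0)_i\in K'$ is strictly increasing, $\rho>1$. Put $\theta=1/\rho$ and $\tau=1/h_r^*$.

Give $a$ the values $x_0,\dots,x_r$ and one further value. Call $x_{j-1}$ the value $0$, and call the further value $1$. Label the link $?$. Make the $K$-assertion on $(x_{\sigma(1)},\dots,x_{\sigma(m)})$, and the order assertions

$$T_c(t\mid x_0)\le\dots\le T_c(t\mid x_r),\qquad T_c(t\mid 0)\le T_c(t\mid1)\le T_c(t\mid x_j).$$

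In any model, the vector $(T_c(t\mid x_i)-T_c(t\mid x_0))_i$ lies in $K'$. Hence $T_c(t\mid x_j)\le\rho\,T_c(t\mid0)$, which proves (i).

For (ii), set $T_c(t\mid x_i)=h_i^*\,T_c(t\mid0)$ for $t$ above the least point. These functions are nonincreasing and at most $1$, so they are tails. They satisfy all the assertions. $\square$

### Proof of Theorem 5.2

Theorem 3.1 gives (1)$\Rightarrow$(2). Tarski's theorem gives (2)$\Rightarrow$(3) and (2)$\Rightarrow$(4). It remains to refute (3) and (4) when $K$ is not an order cone.

Our networks will have assertions only on open variables, whose predecessors are decisions. Negating those variables exchanges $K$ and $-K$, reverses order assertions and link signs, and preserves the table. We may therefore use Lemma 5.1 for $K$ itself. Write $\theta=p/q$ in lowest terms, and put

$$\rho=1/\theta,\qquad\kappa=\frac{1-\theta}{1+\theta}.$$

**Step 1: Arithmetic.** We have $\mathbb Z[\rho]=\mathbb Z[1/p]$. Each element of this ring is a difference of two polynomials in $\rho$ with nonnegative integer coefficients. Repeatedly apply the carry $q\rho^e=p\rho^{e+1}$ to each polynomial. A carry lowers the coefficient sum, so the process ends with all coefficients below $q$. Thus every element has, for all large $M$, an expansion

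$$\sum_{e=0}^{M-1}\zeta_e\,\rho^{M-1-e},\qquad \zeta_e\in\mathbb Z,\quad|\zeta_e|<q. \tag{A.5}$$

Every such sum lies in $p^{-M}\mathbb Z$.

Let $f$ be an integer polynomial in $\ell$ unknowns, of degree at most $h$. Choose $L\ge1$ with $\theta^L\le p^{-2h}$, and put $n=2h+2+L$. Define

$$\Phi(\xi,s)=\xi^{2h+2}\big(f(s/\xi)^2-\xi^L\big),\qquad s\in\mathbb R^\ell.$$

This is a polynomial of degree $n$, and every monomial is divisible by $\xi^2$. If $X\in(p^{-M}\mathbb Z)^\ell$ and $f(X)\ne0$, then $f(X)^2\ge p^{-2hM}\ge\theta^{LM}$. So for $\xi=\theta^M$ and such $X$,

$$\Phi(\xi,\xi X)\ge0. \tag{A.6}$$

If instead $f(X)=0$, then $\Phi(\xi,\xi X)=-\xi^n<0$.

**Step 2: The network and the claim.** Take $n$ copies $a_i\to c_i$ of the network in Lemma 5.1. Add these specified variables:

- a window variable $w_i\in\{0,1,2\}$, with $S^+(c_i,w_i)$;
- a digit variable $z_i\in\{-q+1,\dots,q-1\}^\ell$, with a $?$ link from $c_i$;
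- for each ordered pair $i\ne j$, a binary variable $k_{ij}$, with $S^+(c_i,k_{ij})$ and $S^-(c_j,k_{ij})$.

Only the decision values $0$ and $1$ will occur in the claim. Define

$$
\begin{aligned}
y_i&=\Pr(w_i\ge1\mid a_i=1),\qquad x_i=\Pr(w_i=2\mid a_i=0),\\
\sigma_i&=\mathrm E(w_i\mid a_i=1)-\mathrm E(w_i\mid a_i=0),\\
s_i&=\tfrac{\theta}{1-\theta}\,\mathrm E\big(z_i\mathbf 1\{w_i=1\}\mid a_i=0\big),\\
A_{ij}&=-\sum_{a_i,a_j\in\{0,1\}}(-1)^{a_i+a_j}\Pr(k_{ij}=1,\ w_i=w_j=1\mid a_i,a_j),\\
B_{ij}&=\Pr(k_{ij}=k_{ji}=0,\ w_i=w_j=1,\ z_i\ne z_j\mid a_i=a_j=0).
\end{aligned}
$$

Put $\xi_i=x_i/y_i$, and define the penalty

$$\Pi_{ij}=\kappa(1-\xi_i\xi_j)+3\Big(\frac{\sigma_i}{y_i}+\frac{\sigma_j}{y_j}\Big)+\frac{B_{ij}-A_{ij}}{y_iy_j}.$$

List the factors of each monomial of $\Phi$, beginning with two factors $\xi$. Replace the $i$th factor by $\xi_i$ or by the corresponding coordinate of $s_i/y_i$. Call the result $\widetilde\Phi$. For a constant $C$ chosen below, let

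$$\Lambda=y_1\cdots y_n\Big(\widetilde\Phi+C\sum_{i\ne j}\Pi_{ij}\Big).$$

We read this expression with the denominators canceled. Each term is then a product of the quantities above in which every index occurs exactly once. By Section 2.2, $\Lambda\ge0$ is a claim. We show that it is entailed iff $f$ has no zero over $\mathbb Z[1/p]$.

**Step 3: Reduction to ladders.** Let $R_i$ have distribution $\Pr(R_i=r)=(1-\theta)\theta^r$ for $r\ge0$. Let $V_i$ be uniform on $(\theta,1]$, with all these variables independent. Then $V_i\theta^{R_i}$ is uniform on $(0,1]$, so in any model we can generate

$$c_i=Q_i(V_i\theta^{R_i}\mid a_i).$$

Lemma 5.1(i) and (A.1) give $Q_i(u\mid0)\le Q_i(u\mid1)\le Q_i(\theta u\mid0)$. For fixed $V_i$, the variable $c_i$ is therefore a nondecreasing function of $2R_i+a_i$.

Generate each successor from its quantile function and an independent uniform variable. Condition on these uniform variables and on all the $V_i$. The relevant part of the table becomes an average of tables of *ladder systems*. In a ladder system $c_i=2R_i+a_i$, and the successors are deterministic functions with the stated monotonicity. Since $\Lambda$ is linear, it suffices to bound it in ladder systems.

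If some $y_i=0$, then $w_i$ is identically zero. Every quantity carrying the index $i$ vanishes, so $\Lambda=0$. Assume from now on that all $y_i>0$.

Call $\{2r,2r+1\}$ the *rung* $r$, and give it weight $(1-\theta)\theta^r$. There are thresholds $t\le t'\le\infty$ such that $w_i\ge1$ iff $c_i\ge t$, and $w_i=2$ iff $c_i\ge t'$. Put $b_i=\lfloor t/2\rfloor$ and $M_i=\lceil t'/2\rceil-b_i$. Then

$$y_i=\theta^{b_i},\qquad\xi_i=\theta^{M_i},$$

with $\theta^\infty=0$.

Call rung $r$ *active* for copy $i$ if $b_i\le r<b_i+M_i$, and *split* if $w_i$ differs on its two points. On an inactive rung, $w_i\ne1$. On an active unsplit rung, $w_i=1$. Split rungs are active and have total weight at most $\sigma_i$.

The quantity $A_{ij}$ is a weighted sum, over pairs $(r,r')$ of active rungs, of alternating sums of four indicators. Pairs involving a split rung contribute at most $2(\sigma_iy_j+\sigma_jy_i)$.

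For an unsplit pair, monotonicity bounds the alternating sum by $1$. It is positive only if $k_{ij}=1$ at $(2r+1,2r')$ and $k_{ij}=0$ at the other three points. Call such a pair a *hit*.

Hits increase strictly in both coordinates. To see this, suppose that $(r_1,r_1')$ and $(r_2,r_2')$ are distinct hits with $r_1\le r_2$ and $r_1'\ge r_2'$. If $r_1<r_2$, monotonicity gives $k_{ij}=1$ at $(2r_2,2r_2')$. If $r_1'>r_2'$, it gives $k_{ij}=1$ at $(2r_2+1,2r_2'+1)$. Either is a contradiction.

The number $N_{ij}$ of hits is thus at most $\min(M_i,M_j)$. Counting from $e=0$, the $e$th hit has $r\ge b_i+e$ and $r'\ge b_j+e$. The total weight of the hits is therefore at most

$$y_iy_j(1-\theta)^2\sum_{e<N_{ij}}\theta^{2e}=y_iy_j\,\kappa\,(1-\theta^{2N_{ij}}).$$

Consequently

$$\Pi_{ij}\ \ge\ \kappa\big(\theta^{2N_{ij}}-\xi_i\xi_j\big)+\frac{\sigma_i}{y_i}+\frac{\sigma_j}{y_j}+\frac{B_{ij}}{y_iy_j}. \tag{A.7}$$

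Every term on the right is nonnegative, because $\theta^{N_{ij}}\ge\max(\xi_i,\xi_j)$.

**Step 4: If $f$ has no zero, the claim holds.** In a ladder system, $\xi_i\le1$ and each coordinate of $s_i/y_i$ has absolute value at most $q\theta/(1-\theta)$. From the coefficients of $\Phi$ we can therefore compute a rational $C_0>0$ such that

$$|\widetilde\Phi|\le C_0\,\xi^2,\qquad\text{where }\xi=\max_i\xi_i.$$

Put $\gamma=\kappa(1-\theta)$ and $C=C_0/\gamma$. Note that $\gamma\le(1-\theta)^2$.

If $\sum\Pi_{ij}\ge\gamma\xi^2$, then $\Lambda\ge0$. Otherwise $\xi=\theta^M$ for a finite $M$, and every term on the right of (A.7) is less than $\gamma\xi^2$. Four facts follow in turn.

1. *All $M_i$ equal $M$.* Otherwise some pair has $\xi_i=\xi$ and $\xi_j\le\theta\xi$. Its first term is at least $\kappa(1-\theta)\xi^2$.
2. *No rung is split.* A split rung would give $\sigma_i/y_i\ge(1-\theta)\theta^{M-1}\ge\gamma\xi^2$.
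3. *Every ordered pair has $M$ hits.* With fewer, its first term is at least $\kappa(\theta^{-2}-1)\xi^2\ge\gamma\xi^2$. The hits are therefore exactly $(b_i+e,b_j+e)$ for $0\le e<M$.
4. *The digit $z_i$ at $c_i=2(b_i+e)$ does not depend on $i$, for $0\le e<M$.* By fact 3, both $k_{ij}$ and $k_{ji}$ vanish at these values of $c_i$ and $c_j$. A disagreement would give $B_{ij}/(y_iy_j)\ge(1-\theta)^2\theta^{2e}\ge\gamma\xi^2$.

Call the common digit vectors $\zeta_e$. For every $i$,

$$\xi_i=\xi,\qquad \frac{s_i}{y_i}=\sum_{e<M}\theta^{e+1}\zeta_e=\xi X,$$

where $X$ is given coordinatewise by (A.5). Hence $\widetilde\Phi=\Phi(\xi,\xi X)\ge0$ by (A.6). The penalties are nonnegative, so $\Lambda\ge0$.

**Step 5: If $f$ has a zero, the claim fails.** Expand the zero as in (A.5), with a common length $M\ge1$. Choose $b\ge1$ with $\theta^b\le\tau$. Define a ladder system as follows.

- The window thresholds are $t=2b$ and $t'=2(b+M)$.
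- The digit $z_i$ equals $\zeta_e$ on rung $b+e$ for $0\le e<M$, and is zero elsewhere.
- The variable $k_{ij}$ indicates $c_i>c_j$.

Here $\xi_i=\xi=\theta^M$, $\sigma_i=B_{ij}=0$, and $A_{ij}=y_iy_j\kappa(1-\xi^2)$. All penalties vanish and $\widetilde\Phi=-\xi^n$, so $\Lambda<0$.

Now clip each $c_i$ to the range $[2b-1,\,2(b+M)]$. None of the quantities in Step 2 changes. The clipped distributions satisfy Lemma 5.1(ii), so they extend to a finite model that violates the claim.

Steps 4 and 5 reduce Hilbert's tenth problem over $\mathbb Z[1/p]$ to non-entailment. Thus (4) fails.

**Step 6: The tables are not semialgebraic.** In any of these networks, consider the tables with $y_1y_2>0$ and $\Pi_{12}=0$.

The expression $y_1y_2\Pi_{12}$ is linear in the table and nonnegative in every ladder system. It therefore vanishes in almost every system in the average of Step 3. By (A.7), almost every such system with $y_1y_2>0$ has $\xi_1=\xi_2$.

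In that average, the pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent. Conditional on $y_1,y_2>0$, the variables $\xi_1,\xi_2$ are thus independent and equal, hence constant. The original table consequently has

$$x_1/y_1\in\{0\}\cup\{1,\theta,\theta^2,\dots\}.$$

The construction of Step 5, with arbitrary digits, attains every $\theta^M$ with $M\ge1$. A countably infinite subset of the line is not semialgebraic, so by Tarski's theorem (3) fails. $\square$

### Proof of Theorem 6.1

Let the table have $n$ entries, and process the open variables in topological order. Suppose that $c$ has $L$ contexts. The relationships on $c$ say that its tail vector $T(t)$ always lies in a certain rational polyhedral cone $\mathcal C\subseteq\mathbb R^L$ containing the constants.

Choose a rational point $g\in[0,1]^L$ in the relative interior of $\mathcal C$. Choose a rational $\beta>0$ such that $g+v\in\mathcal C$ whenever $v\in\operatorname{span}\mathcal C$ and $\|v\|_\infty\le\beta$. Both are computable. Fix a rational $\lambda\in(0,1)$, and put $\delta=\lambda\beta$.

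Let $\nu$ be the sum of the $L$ conditional distributions, and let $\phi(t)\in[0,1]^L$ be the vector of their densities with respect to $\nu$. The integral of $\phi$ over every upper half-line lies in $\operatorname{span}\mathcal C$. Hence $\phi(t)$ lies in that space for $\nu$-almost every $t$. The table is linear in the conditional distributions of $c$, so it has the form $\int\psi\,d\nu$ for a bounded $\mathbb R^n$-valued function $\psi$.

Cut the domain at quantiles of $\nu$ into at most $2\lceil L/\delta\rceil+1$ intervals, each a single point or of mass at most $\delta$. On each interval, use Carathéodory's theorem to replace $\nu$ by at most $L+n+1$ atoms that preserve the integrals of $\phi$ and $\psi$. Choose the atoms where $\phi\in\operatorname{span}\mathcal C$.

With the same densities $\phi$, the new measure defines conditional distributions that give the same table. Their tail vector $T'$ satisfies

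$$T'(t)-T(t)\in\operatorname{span}\mathcal C,\qquad\|T'(t)-T(t)\|_\infty\le\delta.$$

Finally mix in, with weight $\lambda$, the distribution that in context $x$ puts mass $g_x$ on the greatest point of the domain and the rest on the least point. For $t$ above the least point and at most the greatest, the resulting tail vector is

$$(1-\lambda)T(t)+\lambda\Big(g+\frac{1-\lambda}{\lambda}\big(T'(t)-T(t)\big)\Big)\in\mathcal C.$$

For other $t$ it is a constant vector. Restrict the domain to the points now used. All relationships hold, and each table entry has changed by at most $\lambda$.

Take $\lambda$ smaller than $\eta$ divided by the number of variables. At each stage only finitely many predecessor domain sizes are possible. Taking the largest resulting bound gives a computable $B$. $\square$
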